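\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\title{Does a Small Real Log Canonical Threshold\\ Imply a Small ReLU Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk bounds for Gibbs posteriors over ReLU networks are governed by the real log canonical threshold $\lambda$. In a large model, $\lambda$ is at most half the parameter count of the smallest network that computes the regression function. We ask for a converse: does a small $\lambda$ force a small network to exist? The answer depends on whether the function has a plateau, that is, an open set on which it is constant. Let $\nu$ be the least number of ReLU units needed to compute the function. If there is no plateau, then $\lambda\ge\nu/20$ in every fully connected architecture and every input dimension. This bound needs no genericity assumption and is optimal up to the constant. With plateaus the converse fails: we construct univariate functions with $\lambda=O(\log\nu)$ and prove that this order cannot be lowered. Adding a linear function to one of these targets increases its threshold exponentially. We also show that, without plateaus, the Gibbs posterior keeps only a bounded number of units substantially nonlinear, however large the model is.
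\end{abstract}

\noindent{\it Keywords:} Gibbs posterior, Minimal network, Overparameterized model, Real log canonical threshold, ReLU network

\section{Introduction}

A model with many more parameters than it needs can generalize as well as a small one. Singular learning theory \citep{watanabe} accounts for this through the \emph{real log canonical threshold} (RLCT) $\lambda$: the parameters with excess risk at most $t$ have prior mass roughly $t^\lambda$, and $\lambda$ can be far below half the dimension. \citet{wangyang} recently derived PAC-Bayes bounds of order $\lambda\log n/n$ for Gibbs posteriors. For ReLU networks they use an estimate of \citet{nagayasu}, by which $\lambda$ is at most half the parameter count of the minimal network realizing the regression function.

This estimate says that a function with a small network receives a large prior mass. It leaves open what $\lambda$ measures, since a very large network might have other ways to give large mass to a complicated function. We therefore ask whether a small RLCT, in an architecture of any size, implies that the target has a small network. An analogous converse for discrete functions and Kolmogorov complexity was proposed on heuristic and empirical grounds by \citet{valle}. We know of no published lower bound on the RLCT of deep ReLU networks in terms of the size of an arbitrary target.

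We show that the converse holds when the target has no plateau. In that case it can be computed with at most $20\lambda$ ReLU units, and by a fully connected network with at most $(22\lambda)^3$ parameters. Thus no amount of overparameterization can improve the minimal-network estimate more than polynomially. Plateaus change the answer. A large network can erase any chosen components of the support of a nonnegative function, using units whose parameters need no fine tuning. This produces targets whose RLCT is logarithmic in the size of their minimal network. A second lower bound, valid for all targets, shows that in fixed dimension the gap is never more than exponential.

The closest other work concerns the \emph{functional dimension} of a ReLU network, the rank of its Jacobian with respect to the parameters \citep{glmw}. \citet{glr} describe mechanisms that lower this rank, including units that are never active together. \citet{grillo} find open sets of minimal networks that still have redundant parameters. Our construction gives redundancy of this kind on an exponential scale. The second lower bound uses the standard principle that $2\lambda$ is at least the rank of a Jacobian; see \citet{graziani} for the relation between these quantities in polynomial networks. The linear lower bound requires a different argument, because the kinks of different units can coincide, cancel, or be ignored by later layers. We follow a path through the input space and show that each unit that switches along the path costs a fixed power of the accuracy in prior mass.

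We apply the results to families of combs and to Boolean functions, where the leading coefficient of the PAC-Bayes bound falls far below the parameter count of any realizing network. We then show that the Gibbs posterior prunes an overparameterized network whenever the target has no plateau.

\section{Preliminaries and Problem Formulation}

This section introduces the model, two notions of size for a target function, and the risk bound in which the RLCT appears.

\subsection{ReLU networks and the size of a function}

Let $\X=[0,1]^d$ and $\sigma(t)=\max\{t,0\}$. A fully connected network with widths $H_1=d,H_2,\dots,H_N=1$ computes
\[
y^{(1)}=x,\qquad z^{(k)}=W^{(k)}y^{(k-1)}+b^{(k)},\qquad y^{(k)}=\sigma(z^{(k)}),\qquad f_\theta=z^{(N)} .
\]
Layers $2,\dots,N-1$ are hidden, and $z_v$ denotes the pre-activation of a unit $v$. The parameter $\theta=(W,b)$ ranges over $\Theta=[-B,B]^P$, where $B\ge1$ and $P=\sum_{k=2}^NH_k(H_{k-1}+1)$. We assume that the target $f^\star$ is realizable, so that $\Theta_0=\{\theta\in\Theta:f_\theta=f^\star\text{ on }\X\}$ is nonempty.

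The \emph{pieces} of $f^\star$ are the distinct affine functions that agree with it on some nonempty open set. A \emph{plateau} is a nonempty open set on which $f^\star$ is constant. Let $P^\star$ be the least parameter count of a fully connected network that computes $f^\star$ on $\X$, with no restriction on its depth or weights. It is also useful to count only the nonlinear operations.

\begin{definition}[ReLU circuit]
A circuit with $m$ units is a sequence of functions $y_1,\dots,y_{d+m}$ in which the first $d$ are the input coordinates and each later one is $\sigma$ applied to an affine function of its predecessors. Its output is an affine function of $y_1,\dots,y_{d+m}$. We write $\nu(f;G)$ for the least $m$ such that some circuit agrees with $f$ on $G$, and put $\nu(f)=\nu(f;\X)$.
\end{definition}

A circuit with $m$ units has $p(m)=(m+1)(m+2d+2)/2$ coefficients. It can be written as a network with $m$ hidden layers of width $m+d$ (see Appendix~\ref{app:upper}). With $\nu=\nu(f^\star)$, we therefore have
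\begin{equation}\label{eq:sizes}
\nu\le P^\star\le(\nu+d+1)^3 .
\end{equation}

\subsection{Gibbs posterior and PAC-Bayes bound}\label{sec:gibbs}

We observe $n$ independent copies of $(X,Y)$, where $Y-f^\star(X)$ is centered, $s^2$-sub-Gaussian and independent of $X$. The law of $X$ on $\X$ and the prior $\varphi$ on $\Theta$ have densities bounded above and away from zero. The excess squared-loss risk is $R(\theta)=\E(f_\theta(X)-f^\star(X))^2$, and $R_n(\theta)$ is the empirical excess risk. The Gibbs posterior is $\Pi_n(d\theta)\propto e^{-\omega nR_n(\theta)}\varphi(d\theta)$.

Let $B_0=\sup_{\theta,x}|f_\theta(x)|$, $L=32B_0^2+4s^2$, $0<\omega<2/L$ and $\omega_\pm=(1\pm\omega L/2)\omega$. \citet[Lemma~3 and Theorem~5]{wangyang} show that
\begin{equation}\label{eq:mgf}
\E\,e^{-\omega nR_n(\theta)}\le e^{-\omega_-nR(\theta)}
\end{equation}
and that, with probability at least $1-\delta$,
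\begin{equation}\label{eq:pac}
\int R\,d\Pi_n\le\frac{2}{\omega_-n}\Big[-\log\int e^{-\omega_+nR/2}\,d\varphi+\log\frac2\delta\Big].
\end{equation}

\subsection{Real log canonical threshold}

Since $R$ need not be analytic, we define
\[
\lambda=\sup\Big\{a\ge0:\int R^{-a}\,d\varphi<\infty\Big\}.
\]
This agrees with the usual definition by the rightmost pole whenever the zeta function has a meromorphic continuation. Let $\|\cdot\|$ be the norm of $L^2(\X)$ and put
\[
V(\eps)=\vol\{\theta\in\Theta:\|f_\theta-f^\star\|\le\eps\},\qquad 0<\eps\le1 .
\]
If $V(\eps)\le C\eps^{2a}$, then $\lambda\ge a$ and the first term in the brackets of \eqref{eq:pac} is at least $a\log n-O(1)$. If $V(\eps)\ge c\eps^{2a}$, then $\lambda\le a$ and that term is at most $a\log n+O(1)$. All our bounds on $\lambda$ are proved in one of these two forms. Unless called absolute, the positive constants $c,C$ may depend on the model and the target, but not on $\eps$ or $n$.

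Suppose the model is obtained by widening a minimal network whose parameters lie in $(-B,B)$. Surplus units are inactive on an open set of parameters, so $V(\eps)\ge c\eps^{P^\star}$. This is the basic case of the estimate $\lambda\le P^\star/2$ of \citet[Theorem~3.1]{nagayasu}. Our problem is to determine how far below it $\lambda$ can lie.

\section{Our Main Results}

The first result is the converse for targets without plateaus. Its constant does not depend on the depth, the widths or the input dimension.

\begin{theorem}[Targets without plateaus]\label{thm:main}
Let $G\subset(0,1)^d$ be a connected open set that contains no plateau of $f^\star$. Then $\lambda\ge\nu(f^\star;G)/20$ in every architecture. In particular, if $f^\star$ has no plateau, then
\[
\lambda\ge\frac{\nu}{20}\qquad\text{and}\qquad\lambda\ge\frac{(P^\star)^{1/3}}{22}.
\]
\end{theorem}

For arbitrary targets the lower bound is logarithmic in $\nu$. There is also a quadratic upper bound, because units that only carry a signal between layers do not contribute to the RLCT.

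\begin{theorem}[Arbitrary targets]\label{thm:general}
Suppose $f^\star$ has $q$ pieces, whose gradients span a space of dimension $r$.
\begin{enumerate}
\item[(a)] In every architecture,
\[
2\lambda\ge1+rd+\log_2q .
\]
Consequently $\nu\le2^{(4d+2)\lambda}$.
\item[(b)] If the model has at least $\nu$ hidden layers, all of width at least $\nu+d$, and $B$ is large enough, then $V(\eps)\ge c\eps^{p(\nu)}$. Hence $\lambda\le(\nu+1)(\nu+2d+2)/4$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sharp}
For targets without plateaus, the RLCT of a large model thus lies between $\nu/20$ and $p(\nu)/2$. Both ends are attained up to absolute constants. Let $T_k$ be the $k$-fold composition of the tent map $T_1(x)=2x-2\sigma(2x-1)$, as in \citet{telgarsky}. It has $2^k$ pieces and no plateau. A circuit with $m$ units has at most $2^m$ pieces, so $\nu(T_k)=k$. A network of width two computes $T_k$ with $6k+1$ parameters, and there $\lambda\le3\nu+1/2$. At the other end, $f^\star(x)=\sum_j|x_j-1/2|$ has $\nu\le d$ and $r=d$, so $\lambda\ge d^2/2$ in every architecture.
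\end{remark}

The next result explains why plateaus matter. By the support of $g\ge0$ we mean the closure of $\{g>0\}$ in $\X$.

\begin{theorem}[Erasing components]\label{thm:erase}
Let $g\ge0$ be computed on $\X$ by a network with hidden widths $h_1,\dots,h_K$. Let $f^\star$ be obtained by replacing $g$ with zero on any collection of connected components of its support. Suppose the model has $K+2$ hidden layers, of widths at least
\[
h_1+d+1,\ \dots,\ h_K+d+1,\quad 2^{h_1+\dots+h_K}+1,\quad 1,
\]
and $B$ is large enough. Then $f^\star$ is realizable and $V(\eps)\ge c\eps^{P_0}$, where $P_0$ is the parameter count of the architecture with hidden widths $(h_1+d+1,\dots,h_K+d+1,1,1)$. Hence $\lambda\le P_0/2$.
\end{theorem}

The bound does not depend on which components are erased, although describing that choice may require exponentially many bits.

\begin{remark}
\citet{wangyang} also apply $\sigma$ at the output. For $f^\star\ge0$ our upper bounds remain valid in that convention, since $|\sigma(f)-f^\star|\le|f-f^\star|$. Our lower bounds hold with $\lambda+1$ in place of $\lambda$: append a scalar affine layer and restrict its two parameters to within $\eps$ of the identity. All bounds on $\lambda$ also apply to the logistic loss when $f^\star$ is the log-odds function, because the excess risk is then comparable to $\|f_\theta-f^\star\|^2$ on $\Theta$.
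\end{remark}

\section{Applications to Concrete Examples}

We first exhibit targets for which the minimal-network estimate is very loose. We then describe the Gibbs posterior when the target has no plateau.

\subsection{Combs and Boolean functions}

Consider the two functions
\[
g_{\rm comb}(x)=\sigma\big(T_k(x)-\tfrac12\big)\quad(d=1),\qquad
g_{\rm cube}(x)=\sigma\Big(\tfrac14-\sum_{j=1}^d\min\{x_j,1-x_j\}\Big).
\]
The support of the first consists of $M=2^{k-1}$ disjoint intervals. The support of the second has $M=2^d$ components, one at each vertex of the cube. In either case, for $S\subset\{1,\dots,M\}$, let $f_S$ keep the components indexed by $S$ and erase the others. In the second family, the restrictions of $4f_S$ to $\{0,1\}^d$ run through all Boolean functions.

\begin{theorem}[Exponential gap]\label{thm:gap}
Each of the two families has a single model in which, for every $S$, the target $f_S$ satisfies
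\[
\lambda\le10k+6\quad\text{(combs)},\qquad\lambda\le2d^2+6d+8\quad\text{(cube, four hidden layers)}.
\]
There are absolute constants $c_0,M_0>0$ such that, if $M\ge M_0$, all but a fraction $2^{-M/2}$ of the sets $S$ satisfy $\nu(f_S)\ge c_0M^{1/3}$. For each such $S$, the target $x\mapsto f_S(x)+x_1$ has $\lambda\ge c_0M^{1/3}/20$ in every model that realizes it.
\end{theorem}

For a typical comb, Theorems~\ref{thm:general} and~\ref{thm:gap} give $\lambda\asymp\log\nu\asymp\log P^\star$. Inequality \eqref{eq:pac} becomes
\[
\int R\,d\Pi_n\le\frac{2}{\omega_-n}\Big[(10k+6)\log n+\log\frac2\delta+C\Big].
\]
In comparison, the minimal-network bound of \citet[Theorem~7]{wangyang} puts a coefficient of order at least $2^{k/3}$ in front of $\log n$, whichever realizing network is used.

\begin{remark}
The gain concerns the coefficient of $\log n$, and the cost of learning $S$ must remain in the constants. Take $X$ uniform and standard Gaussian noise. Each tooth of the comb has squared norm $2^{-k}/12$. At $n=12\cdot2^k$, the sample laws of two combs differing in one tooth have Kullback--Leibler divergence $1/2$, and hence total variation distance at most $1/2$. For any randomized estimator, the average of the two risks on that tooth is then at least $1/(8n)$. Summing over teeth, as in Assouad's lemma, gives a risk of at least $2^{k-4}/n$ on average over $S$. Both $\lambda$ and $\log n$ are $O(k)$ here. Hence no estimator has a risk bound of the form $\mathrm{poly}(\lambda,\log n)/n$ that is uniform over ReLU models and targets.
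\end{remark}

\subsection{Pruning by the Gibbs posterior}

A unit whose pre-activation does not change sign is either zero or linear. For $\kappa>0$, call a hidden unit $v$ \emph{$\kappa$-nonlinear} if $\max_\X z_v\ge\kappa$ and $\min_\X z_v\le-\kappa$.

\begin{theorem}[Posterior pruning]\label{thm:prune}
In the setting of Section~\ref{sec:gibbs}, suppose $f^\star$ has no plateau and $V(\eps)\ge c\eps^{2\bar\lambda}$. Then, for every $\kappa>0$ and every integer $m\ge1$,
\[
\Pi_n\big(\text{at least $m$ units are $\kappa$-nonlinear}\big)=O_P\big(n^{\bar\lambda-m/20}\big).
\]
\end{theorem}

For a widened minimal network we may take $\bar\lambda=P^\star/2$. With probability tending to one, a posterior draw then has at most $10P^\star$ units that are $\kappa$-nonlinear, whatever the widths. This holds for a continuous prior, with no sparsity penalty.

\section{Discussion}

For targets without plateaus, the RLCT of a large ReLU model and the size of the minimal network determine each other up to a polynomial. For other targets, Theorem~\ref{thm:main} still controls the size of the function on each connected region free of plateaus. The RLCT can, however, miss the discrete information that says which of those regions are present.

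Our results do not determine the order of $\lambda$ for every individual target with plateaus. It would be interesting to know whether it is polynomially related to the size of the smallest circuit that agrees with $f^\star$ near the set where $f^\star$ is not locally constant. We have not optimized the constant $20$, and we have treated only scalar outputs and bounded inputs.

\appendix

\section{Networks with a Frozen Activation Pattern}

A \emph{pattern} $D$ assigns a state $D_v\in\{0,1\}$ to each hidden unit. The pattern of $\theta$ at $x$ has $D_v=1$ exactly when $z_v(x)>0$. For any pattern, whether or not it occurs, the \emph{frozen network} replaces $\sigma(z_v)$ by $D_vz_v$. We denote its pre-activations, activations and output by $z_{D,v}$, $y_{D,v}$ and $f_D$. They are affine in $x$, with coefficients that are polynomial in $\theta$. They agree with $z_v$, $y_v$ and $f_\theta$ on the closure of the set where the pattern is $D$.

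Let $D^{(k)}$ be the diagonal matrix of states in layer $k$. Define the backward signals by
\[
\beta_D^{(N)}=1,\qquad\gamma_D^{(k)}=(W^{(k+1)})^\top\beta_D^{(k+1)},\qquad\beta_D^{(k)}=D^{(k)}\gamma_D^{(k)}\qquad(2\le k\le N-1).
\]
Both $\beta_D^{(k)}$ and $\gamma_D^{(k)}$ depend on $\theta$ only through $W^{(k+1)},\dots,W^{(N)}$. Let $\beta_D$ be the concatenation of the vectors $\beta_D^{(k)}$. Expanding the frozen network gives
\begin{align}
f_D(x)&=\langle\beta_D^{(2)},W^{(2)}x\rangle+\langle\beta_D,b\rangle,\label{eq:value}\\
\partial_ef_D&=\langle\beta_D^{(k)},W^{(k)}\partial_ey_D^{(k-1)}\rangle\qquad(2\le k\le N),\label{eq:slope}
\end{align}
where $\partial_e$ is the derivative in the input direction $e$. The vector $\partial_ey_D^{(k-1)}$ depends on $\theta$ only through $W^{(2)},\dots,W^{(k-1)}$.

We order the units by layer, and arbitrarily within a layer. We also use that $f_\theta(x)$ and all pre-activations are Lipschitz functions on $\Theta\times\X$.

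\section{Proof of the Main Results}

\subsection{Auxiliary lemma for Theorems~\ref{thm:main} and~\ref{thm:prune}}

\begin{lemma}\label{lem:volume}
Let $G$ be as in Theorem~\ref{thm:main}, and let $\Theta'\subset\Theta$ be compact. Suppose that every $\theta_0\in\Theta'\cap\Theta_0$ has at least $m$ hidden units whose pre-activations take both positive and negative values on $G$. Then
\[
\vol\{\theta\in\Theta':\|f_\theta-f^\star\|\le\eps\}\le C\eps^{m/10}\qquad\text{for all }\eps>0 .
\]
\end{lemma}

\begin{proof}
We may assume that $m\ge1$ and that $\eps$ is small. By compactness, it suffices to prove the bound in a neighborhood $O$ of each $\theta_0\in\Theta'\cap\Theta_0$. Fix $\theta_0$ and a set $U$ of $m$ units as in the statement. We restrict the error to a path, sort the units of $U$ into four types, and bound the volume allowed by each type.

\paragraph{Step 1. Restriction to a path.}
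For each $v\in U$, choose $x_v^\pm\in G$ with $\pm z_v(x_v^\pm)>0$ at $\theta_0$. Join these points by a unit-speed polygonal path $\Gamma:[0,T]\to G$ having them among its vertices. The finitely many pieces of $f^\star$ that occur on open subsets of $G$ have nonzero gradients. After slightly moving the vertices, we may therefore assume that $\partial_eA\ne0$ for every such piece $A$ and every direction $e$ of a segment of $\Gamma$.

Choose $\rho>0$ smaller than the length of each segment, and choose $O$, so that two conditions hold. First, $\Gamma+\xi\subset G$ whenever $|\xi|\le\rho$. Second, $\pm z_v>0$ within distance $2\rho$ of $x_v^\pm$, for all $\theta\in O$ and $v\in U$. If $\|f_\theta-f^\star\|\le\eps$, then
\[
\int_{|\xi|\le\rho}\int_0^T(f_\theta-f^\star)^2(\Gamma(t)+\xi)\,dt\,d\xi\le T\eps^2 .
\]
By Markov's inequality, at least half of the ball $\{|\xi|\le\rho\}$ satisfies
\begin{equation}\label{eq:path}
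\int_0^T(f_\theta-f^\star)^2(\Gamma(t)+\xi)\,dt\le C\eps^2 .
\end{equation}
By Fubini's theorem, it suffices to fix $\xi$ and bound the volume of those $\theta\in O$ that satisfy \eqref{eq:path}. All constants below are independent of $\xi$.

\paragraph{Step 2. Long intervals.}
Put $\tau=\eps^{1/5}$. Cut $\Gamma+\xi$ at its vertices, at the isolated zeros on each segment of all the functions $z_{D,v}$, and at the isolated crossings of pieces of $f^\star$. This leaves at most $C$ open intervals. On each of them the pattern of $\theta$ is constant, and $f^\star$ equals one of the pieces that occur in $G$. Call an interval \emph{long} if its length is at least $\tau^2$. The other intervals have total length at most $C\tau^2$.

List the long intervals in order as $J_0,J_1,\dots$. Let $D_j$ and $A_j$ be the pattern and the piece on $J_j$. Write the segment containing $J_j$ as $t\mapsto x_j+te_j$, where $x_j$ is its initial vertex. The affine function $t\mapsto(f_{D_j}-A_j)(x_j+te_j)$ has $L^2$ norm at most $C\eps$ on an interval of length at least $\tau^2$. Its slope and its value at $t=0$ are thus at most $C\eps/\tau^3=C\tau^2$ in absolute value. In particular,
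\begin{equation}\label{eq:fit}
|f_{D_j}(x_j)-A_j(x_j)|\le C\tau^2 .
\end{equation}
Also $|\partial_{e_j}f_{D_j}|\ge c$, because $\partial_{e_j}A_j$ belongs to a fixed finite set of nonzero numbers. The weights are bounded, so \eqref{eq:slope} implies
\begin{equation}\label{eq:alive}
|\beta_{D_j}^{(k)}|\ge c\quad\text{and}\quad|\partial_{e_j}y_{D_j}^{(k-1)}|\ge c\qquad(2\le k\le N).
\end{equation}
This is the purpose of excluding plateaus.

\paragraph{Step 3. Four types of units.}
The path spends length at least $\rho$ within distance $2\rho$ of each $x_v^\pm$. For small $\eps$, each $v\in U$ therefore has state $1$ on some long interval and state $0$ on another. Let $j(v)\ge1$ be the first index at which its state differs from its state on $J_0$.

Put $j=j(v)$. The function $z_v$ vanishes somewhere between the end of $J_{j-1}$ and the start $x_j+t_je_j$ of $J_j$. This part of the path has length at most $C\tau^2$. Writing $z_{D_j,v}(x_j+te_j)=a_v+s_vt$, we obtain
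\begin{equation}\label{eq:zero}
|a_v+s_vt_j|\le C\tau^2 .
\end{equation}

A unit $v\in U$ has \emph{type 1} if $|s_v|\le\tau$. Among the remaining units with a given value of $j(v)$, the first in our order is the \emph{leader}, and the others have \emph{type 2}. A leader $v$ has \emph{type 3} if $|\gamma_{D_{j(v)},v}|\le\tau$, and \emph{type 4} otherwise. Let $m_i$ count the units of type $i$, so that $m_1+m_2+m_3+m_4=m$.

Record the list of tuples $(D_j,A_j,x_j,e_j)$ and the type of each unit. The positions $t_j$ are not recorded, so the number of possible records is bounded independently of $\eps$ and $\xi$. It suffices to bound the volume of the set $E$ of parameters with one fixed record.

\paragraph{Step 4. Volume of the weights.}
Let $v$ be a unit of type 1 in layer $k$, and put $j=j(v)$. The slope $s_v$ is the inner product of row $v$ of $W^{(k)}$ with $\partial_{e_j}y_{D_j}^{(k-1)}$. This vector depends only on earlier weight matrices and has norm at least $c$ by \eqref{eq:alive}. Given those matrices, the row lies in a slab of width $C\tau$. Distinct units constrain distinct rows. Integrating one layer at a time shows that the projection of $E$ onto the weights has volume at most $C\tau^{m_1}$.

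For a unit $v$ of type 3 in layer $k$, the number $\gamma_{D_j,v}$ is the inner product of column $v$ of $W^{(k+1)}$ with $\beta_{D_j}^{(k+1)}$. This vector depends only on later weight matrices and has norm at least $c$. The same argument, with columns and the reverse order of layers, bounds the projection by $C\tau^{m_3}$. Its volume is therefore at most $C\tau^{\max\{m_1,m_3\}}$.

\paragraph{Step 5. Volume of the biases.}
Fix $W$ in this projection. All slopes and backward signals are now fixed. Let $E_W=\{b:(W,b)\in E\}$.

Let $v$ have type 2, with leader $u$. Eliminating $t_j$ from the two instances of \eqref{eq:zero}, and using $|s_u|>\tau$, gives
\[
\Big|a_v-\frac{s_v}{s_u}a_u\Big|\le C\tau .
\]
Both $a_v-b_v$ and $a_u$ depend only on biases of units that precede $v$. Given those biases, $b_v$ lies in an interval of length $C\tau$. Hence $\vol(E_W)\le C\tau^{m_2}$.

List the units of type 4 as $v_1,\dots,v_{m_4}$, with $j_i=j(v_i)$ strictly increasing. For $v=v_i$ in layer $k$, define a vector $\eta_i$ in bias space as follows. Its entry at $v$ is $1$, its block in layer $k+1$ is $-(D_0)_v$ times column $v$ of $W^{(k+1)}$, and its other entries are zero. For every pattern $D$,
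\[
\langle\beta_D,\eta_i\rangle=\big(D_v-(D_0)_v\big)\gamma_{D,v}.
\]
By the definition of $j(v_i)$, the number $\langle\beta_{D_{j_l}},\eta_i\rangle$ vanishes for $l<i$. For $l=i$ its absolute value exceeds $\tau$. These numbers thus form a triangular matrix whose determinant has absolute value at least $\tau^{m_4}$.

The vectors $\eta_i$ are bounded. By the Cauchy--Binet formula, the matrix with rows $\beta_{D_{j_l}}$ has an $m_4\times m_4$ minor of absolute value at least $c\tau^{m_4}$. By \eqref{eq:value} and \eqref{eq:fit}, each $\langle\beta_{D_{j_l}},b\rangle$ lies in a fixed interval of length $C\tau^2$. Integrating first over the biases in that minor gives
\[
\vol(E_W)\le C\tau^{2m_4}/\tau^{m_4}=C\tau^{m_4}.
\]
Combining Steps 4 and 5, we conclude that
\[
\vol(E)\le C\tau^{\max\{m_1,m_3\}+\max\{m_2,m_4\}}\le C\tau^{m/2}=C\eps^{m/10}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

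\begin{proof}
Let $\theta_0\in\Theta_0$. If $z_v$ does not take both signs on $G$, then $\sigma(z_v)$ equals either $0$ or $z_v$ throughout $G$. Substituting these expressions leaves a circuit for $f^\star$ on $G$ whose units are those that do take both signs. There are thus at least $\nu(f^\star;G)$ of them. Lemma~\ref{lem:volume} with $\Theta'=\Theta$ gives $\lambda\ge\nu(f^\star;G)/20$.

If there is no plateau, take $G=(0,1)^d$ to obtain $\nu\le20\lambda$. In this case $r\ge1$, and Theorem~\ref{thm:general}(a), proved independently below, gives $d+1\le2\lambda$. Now \eqref{eq:sizes} yields $P^\star\le(22\lambda)^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}(a)}

A network with $m$ hidden units has at most $2^m$ pieces \citep{montufar}. The main point of the proof is that $m$ can be replaced by the rank of a Jacobian.

\begin{proof}
Let $A_1,\dots,A_q$ be the pieces, and choose balls $U_i\subset\X$ with $f^\star=A_i$ on $U_i$. For any $\theta$, some pattern $D_i$ occupies a subset of $U_i$ of measure at least $c$. An affine function with unit coefficient vector has absolute value at most $t$ on a subset of $\X$ of measure at most $Ct$. Its $L^2$ norm on any set of measure at least $c$ is therefore bounded below. Consequently, $\|f_\theta-f^\star\|\le\eps$ implies that all coefficients of $f_{D_i}-A_i$ are $O(\eps)$.

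There are finitely many tuples $(D_1,\dots,D_q)$. Fix one, and let $\Phi(\theta)$ be the polynomial map that lists these coefficients. We claim that its Jacobian has rank at least $1+rd+\log_2q$ at every zero of $\Phi$. The inverse function theorem and compactness then give
\[
\vol\{\theta\in\Theta:|\Phi(\theta)|\le C\eps\}\le C'\eps^{1+rd+\log_2q},
\]
which proves the bound on $\lambda$.

By \eqref{eq:value}, changing $W^{(2)}$ affects only the gradients of the $f_{D_i}$, and changing $b$ affects only their intercepts. The ranks of these two blocks therefore add. The matrix of gradients is $QW^{(2)}$, where $Q$ has rows $\beta_{D_i}^{(2)}$. At a zero of $\Phi$ this product has rank $r$, so $Q$ has rank at least $r$. The first block thus has rank at least $rd$.

The second block has one column $(\beta_{D_i,v})_{i\le q}$ for each hidden or output unit $v$. Let its rank be $r_0$. Go through the units in reverse order, and keep a unit if its column is not in the span of those already seen. The output unit is kept, so exactly $r_0-1$ hidden units are kept.

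Suppose $D_i$ and $D_j$ agree on the kept hidden units. We show by induction in the same order that $\beta_{D_i,v}=\beta_{D_j,v}$ for every $v$. This is clear at the output. For a kept hidden unit, $\beta_{D,v}=D_v\gamma_{D,v}$, and $\gamma_{D,v}$ is a fixed linear combination of the signals in the next layer. For a unit that was not kept, its column is a linear combination of columns already seen. Both cases preserve the equality. By \eqref{eq:value} we get $A_i=f_{D_i}=f_{D_j}=A_j$, so $i=j$. Hence $q\le2^{r_0-1}$, and the claim follows.

Finally, a continuous piecewise affine function on a convex domain is a maximum of minima of subsets of its pieces \citep{ovchinnikov}. The hyperplanes $\{A_i=A_j\}$ cut $\X$ into at most $q^{2d}$ open regions. The order of the pieces is constant on each region, so one minimum attains the maximum throughout it. By continuity, it suffices to retain one minimum per region. A binary maximum or minimum takes one unit, since $\max\{a,a'\}=a+\sigma(a'-a)$. Thus $\nu\le q^{2d+1}\le2^{(4d+2)\lambda}$.
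\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}(b)}\label{app:upper}

\begin{proof}
We use inactive and always active units, as do \citet{nagayasu}. Take a circuit $y_1,\dots,y_{d+\nu}$ for $f^\star$. For $j\le\nu$, let the $j$th hidden layer contain the unit $y_{d+j}$ and a \emph{carrier} $\sigma(y_i+1)=y_i+1$ for each $i<d+j$. Any further hidden layers contain carriers for all the $y_i$. Give every remaining unit zero weights and bias $-1$. This defines $\theta_0\in\Theta_0$, which is interior to $\Theta$ when $B$ is large.

For $\theta$ near $\theta_0$, the carriers remain active and the surplus units remain inactive throughout $\X$. Eliminating them writes $f_\theta$ as a circuit with $\nu$ units, whose coefficient vector $a(\theta)\in\mathbb R^{p(\nu)}$ is polynomial in $\theta$. Starting from $\theta_0$, vary the bias and incoming weights of one circuit unit, or of the output. This changes only that unit's coefficients in the circuit, and can change them in any direction. Hence $a$ is a submersion at $\theta_0$, and the nearby parameters with $|a(\theta)-a(\theta_0)|\le\eps$ have volume at least $c\eps^{p(\nu)}$. The output of a circuit is locally Lipschitz in its coefficients, so $V(\eps)\ge c\eps^{p(\nu)}$.
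\end{proof}

\subsection{Proof of Theorem~\ref{thm:erase}}

We first construct one extra feature that allows a single unit to detect any activation region of $g$. This is a convex lifting of the regions, in the spirit of the tropical description of ReLU networks \citep{zhang}. We then use such units to erase components.

\begin{proof}
Throughout, patterns refer to the given network for $g$.

\paragraph{Step 1. Detecting a region.}
For a pattern $D$, put $e_v=\sigma(z_v)-D_vz_v\ge0$, and let $C_D$ be the subset of $\X$ on which all $e_v$ vanish. Induction over the layers gives
\[
C_D=\{x\in\X:(2D_v-1)z_{D,v}(x)\ge0\text{ for all }v\}.
\]
Thus the sets $C_D$ are compact and convex, they cover $\X$, and $g$ is affine on each of them.

The recursion
\[
y^{(k)}-y_D^{(k)}=e^{(k)}+D^{(k)}W^{(k)}\big(y^{(k-1)}-y_D^{(k-1)}\big)
\]
shows that $y_v-y_{D,v}$ is $e_v$ plus a linear combination, with constant coefficients, of the $e_u$ in earlier layers. Let $k(v)$ be the layer of $v$, and define $\Psi=\sum_vt^{k(v)}y_v$ and $\Psi_D=\sum_vt^{k(v)}y_{D,v}$. Then
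\[
\Psi-\Psi_D=\sum_vt^{k(v)}\big(1+O(t)\big)e_v .
\]
Fix $t>0$ so small that all these coefficients are positive for every $D$. The function $u_D=\Psi-\Psi_D$ is then nonnegative on $\X$ and vanishes exactly on $C_D$. Since $\Psi_D$ is affine in $x$, the function $u_D$ is affine in $(x,\Psi)$.

\paragraph{Step 2. The network.}
If $C_D$ contains a point where $g>0$, then such points are dense in $C_D$. In that case $C_D$ lies in one component of the support. In particular, the support has finitely many components, all compact. Let $\mathcal D$ be the set of such patterns for which the component is erased, and let $Z$ be the union of the retained components. By compactness, there is $\kappa>0$ with $u_D\ge2\kappa$ on $Z$ for all $D\in\mathcal D$.

The first $K$ hidden layers run the network for $g$. The $d+1$ additional units in each layer carry $x$ and the partial sums of $\Psi$, all of which are nonnegative. The next layer contains $\sigma(g)=g$ and a \emph{mask} $\sigma(\kappa-u_D)$ for each $D\in\mathcal D$. The last hidden layer contains the unit
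\begin{equation}\label{eq:masked}
\sigma\Big(g-a\sum_{D\in\mathcal D}\sigma(\kappa-u_D)\Big),\qquad a>\frac{4\max_\X g}{\kappa},
\end{equation}
which is passed to the output. Surplus units receive zero weights and bias $-1$. For large $B$, this parameter is interior to $\Theta$.

\paragraph{Step 3. Free parameters.}
Perturb the biases and the incoming and outgoing weights of all masks and surplus units within a sufficiently small fixed neighborhood. The surplus units remain inactive. All masks still vanish on $Z$, the mask for $D$ is at least $\kappa/2$ on $C_D$, and its weight in \eqref{eq:masked} is at most $-a/2$. The output is therefore $g$ on $Z$, zero on each $C_D$ with $D\in\mathcal D$, and zero wherever $g=0$. These sets cover $\X$, so the output is still exactly $f^\star$.

There are $P_0$ remaining parameters. Changing each of them by at most $c\eps$ changes the output uniformly by at most $\eps$. Hence $V(\eps)\ge c\eps^{P_0}$.
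\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
The function $g_{\rm comb}$ is computed by $k$ hidden layers of width two followed by one of width one. In Theorem~\ref{thm:erase} this gives
\[
P_0=8+20(k-1)+15+4+2+2=20k+11 .
\]
Since $\sum_j\min\{x_j,1-x_j\}=\sigma(\sum_jx_j)-\sum_j\sigma(2x_j-1)$ on $\X$, the function $g_{\rm cube}$ is computed with hidden widths $(d+1,1)$. This gives $P_0=4d^2+12d+15$. The two upper bounds follow.

For the size bound we count sign vectors. By Warren's theorem \citep{warren}, in the form used by \citet{goldberg}, a list of $\ell\ge p$ polynomials of degree at most $\Delta$ in $p$ real variables has at most $(8e\Delta\ell/p)^p$ sign vectors in $\{-,0,+\}^\ell$.

Choose a point with $g>0$ in each of the $M$ components. A circuit with $m$ units has $p=p(m)$ coefficients. Its frozen pre-activations and outputs at the chosen points form a list of $\ell=M(m+1)2^m$ polynomials of degree at most $m+1$. Their signs determine the actual pattern at each point, and then whether the output there is positive. If the circuit computes $f_S$, they therefore determine $S$. Smaller circuits can be padded with unused units.

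For large $M$, both families have $d\le\log_2M$ and $\ell\ge p$. Hence
\[
\log_2\#\{S:\nu(f_S)\le m\}\le p(m)\log_2\big(8e(m+1)^2M2^m\big)\le C_1(m+\log_2M)^3
\]
with $C_1$ absolute. For $m=\lfloor c_0M^{1/3}\rfloor$, with $c_0$ small and $M\ge M_0$, this is at most $M/2$.

Finally, $\nu(f_S+x_1)=\nu(f_S)$, since the output of a circuit can read the input. The derivative of a piece of $f_S$ with respect to $x_1$ lies in $\{0,\pm2^k\}$ for combs and in $\{0,\pm1\}$ for the cube. In the latter case we may assume $d\ge2$, and every nonconstant piece also has derivative $\pm1$ with respect to $x_2$. In both cases $f_S+x_1$ has no plateau, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prune}}

\begin{proof}
The set $\Theta'$ of parameters with at least $m$ units that are $\kappa$-nonlinear is compact. Lemma~\ref{lem:volume}, with $G=(0,1)^d$, gives $\varphi(\Theta'\cap\{R\le t\})\le Ct^{m/20}$. By \eqref{eq:mgf},
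\[
\E\int_{\Theta'}e^{-\omega nR_n}\,d\varphi\le\int_0^\infty e^{-t}\,\varphi\Big(\Theta'\cap\Big\{R\le\frac{t}{\omega_-n}\Big\}\Big)\,dt\le Cn^{-m/20}.
\]
By Markov's inequality, the numerator of $\Pi_n(\Theta')$ is $O_P(n^{-m/20})$.

For the denominator, let $\varphi_n$ be the prior conditioned on $\{R\le1/n\}$. This set has prior mass at least $cn^{-\bar\lambda}$, so Jensen's inequality gives
\[
\int e^{-\omega nR_n}\,d\varphi\ge cn^{-\bar\lambda}\exp\Big(-\omega\int nR_n\,d\varphi_n\Big).
\]
The excess loss has variance at most $(4B_0^2+4s^2)R$. Thus $\E|nR_n(\theta)|\le nR+C\sqrt{nR}\le C$ on $\{R\le1/n\}$, and the exponent is $O_P(1)$. Dividing the two bounds completes the proof.
\end{proof}

\end{document}
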